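\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HPC}{\mathrm{HPC}}

\title{A short proof of planted clique recovery\\ from the hypergraph adjacency matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alaluusua and Kumar proved that the leading eigenvector of the centered
adjacency matrix of a random hypergraph identifies a planted clique of size
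$k\gg\sqrt n$ exactly. Their proof handles the dependence between matrix
entries by a leave--one--out analysis. We give a short, elementary proof based
on the fact that the location of the clique is independent of the background
hypergraph. A unit vector has bounded $\ell_1$ mass on a random set of
$O(\sqrt n)$ coordinates, and this turns a spectral norm bound on the noise
into an entrywise bound on the eigenvector. The argument also covers detection
and sparse hypergraphs. It shows that $k\ge C\sqrt n$ suffices, and it extends
exact recovery down to logarithmic expected degree.
\end{abstract}

\tableofcontents

\section{Introduction}

A $d$-uniform hypergraph on $[n]=\{1,\dots,n\}$ records interactions among
groups of $d$ vertices. It is specified by indicators $H_e\in\{0,1\}$, one for
each $d$-element set $e\subset[n]$. Its \emph{adjacency matrix} keeps only the
pairwise counts
\begin{equation}\label{eq:A}
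A_{ij}=\sum_{e\supset\{i,j\}}H_e\quad(i\ne j),\qquad A_{ii}=0 .
\end{equation}
Alaluusua and Kumar \cite{AK} asked when a planted clique can be found from
$A$ alone. We use their model and their criteria of success.

\begin{definition}[Hypergraph planted clique model]
Let $d\ge3$, $0\le k\le n$ and $0<p<1$. Draw a uniformly random $k$-element
set $S\subset[n]$. Every $d$-set inside $S$ is a hyperedge, and every other
$d$-set is a hyperedge independently with probability $p$. With $A$ as in
\eqref{eq:A}, the law of $(A,S)$ is called $\HPC(n,d,k,p)$. We write $\P_k$
and $\E_k$ for the corresponding probability and expectation.
\end{definition}

\begin{itemize}
\item \textbf{Detection:} Decide between $k=0$ and $k\ge k_0$. Tests
$\varphi_n(A)\in\{0,1\}$ are \emph{asymptotically powerful} if
\[
\P_0(\varphi_n=1)+\sup_{k_0\le k\le n}\P_k(\varphi_n=0)\to0 .
\]
\item \textbf{Recovery:} Find $S$, given $k$. An estimator $\hat S(A)$
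achieves \emph{exact recovery} if $\P_k(\hat S=S)\to1$.
\end{itemize}

Section~\ref{sec:related} describes earlier work and the ideas taken from it.
The results are stated in Section~\ref{sec:main}, discussed in
Section~\ref{sec:discussion} and proved in Section~\ref{sec:proofs}.
Appendix~\ref{app} contains the standard concentration bounds.

\subsection{Our contributions}

The main theorem of \cite{AK} is that a spectral method achieves exact
recovery when $k\gg(p/(1-p))^{1/(2(d-1))}\sqrt n$. Our purpose is to prove it
more simply.
\begin{itemize}
\item Recovery: We replace the leave--one--out analysis by a one-paragraph
lemma on random subsets. For fixed $p$ the proof is self-contained apart from
Hoeffding's inequality. It needs only a large constant factor in place of
``$\gg$''.
\item Detection: The guarantee for the spectral norm test follows from the
first step of the same proof.
\item Sparse regime: Given the null-model norm bound of \cite{LKC}, which
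\cite{AK} also uses, the same argument works for
$p\gtrsim n^{-(d-1)}\log n$. For recovery, \cite{AK} requires
$p\gtrsim n^{-(d-1)}\log^{c}n$ with $c=4(d-1)/(2d-3)>2$.
\end{itemize}

\paragraph{Notation.}
The integer $d\ge3$ is fixed, and limits are taken as $n\to\infty$. The letter
$e$ always denotes a $d$-subset of $[n]$, and $\one_S$ is the indicator vector
of $S$. A matrix $B$ has spectral norm $\|B\|$, rows $B_{i:}$, and maximum
absolute row sum $\|B\|_{\infty\to\infty}=\max_i\sum_j|B_{ij}|$. We put
\[
N=\binom{n-2}{d-2},\qquad \sigma=\sqrt{nNp}.
\]

\section{Related work}\label{sec:related}

For graphs, Alon, Krivelevich and Sudakov \cite{AKS} recover a planted clique
of size $C\sqrt n$ from an eigenvector followed by a combinatorial cleaning
step. Bhardwaj and Vu \cite{BV} remove the cleaning step by means of an
entrywise perturbation bound. For hypergraphs, Luo and Zhang \cite{LZ} obtain
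recovery at the scale $(p/(1-p))^{1/(2(d-1))}\sqrt n$ when all hyperedges are
observed. With only the adjacency matrix available, Lee, Kim and Chung
\cite{LKC} recover communities by semidefinite programming, and Gaudio and
Joshi \cite{GJ} do so spectrally. The closest work is \cite{AK}, whose test
and algorithm we analyze unchanged. Its proof is the only earlier one we know
for this algorithm. It builds on the leave--one--out method of \cite{AFWZ} as
developed for hypergraphs in \cite{GJ}.

Our ingredients have precedents. Eldridge, Belkin and Wang \cite{EBW} expand
eigenvectors in a Neumann series to obtain entrywise bounds, following
\cite{EKYY}. For random noise they estimate the terms using the independence
of its entries. David and Feige \cite{DF} draw on the randomness of the
planting, with the host graph held fixed, in a spectral analysis of planted
colorings. Norms of random submatrices have been widely studied; see for
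example \cite{RV}. Lemma~\ref{lem:subset} below is a Chernoff bound for
sampling without replacement, of the kind that goes back to Hoeffding
\cite{H}. What we add is the observation that this bound, applied to a single
majorant of the Neumann series, suffices for the whole entrywise analysis.

\section{Main results}\label{sec:main}

As in \cite{AK}, the value of $p$ is known, and both procedures use the
centered matrix $M=A-\E_0[A]$.

\subsection{Detection}

\begin{theorem}\label{thm:det}
For every $d\ge3$ there is $C_d>0$ such that, for every fixed $p\in(0,1)$, the
tests $\varphi_n=\one\{\|M\|>C_d\sigma\}$ are asymptotically powerful provided
that
\begin{equation}\label{eq:k0}
k_0\ \ge\ \Bigl(\sqrt{2(d-2)!}\;C_d\Bigr)^{\frac1{d-1}}
\left(\frac{p}{(1-p)^2}\right)^{\frac1{2(d-1)}}\sqrt n .
\end{equation}
\end{theorem}

In place of $\sqrt{2(d-2)!}$, the proof of \cite[Theorem~3.1]{AK} uses the
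factor $2\sqrt{(d-2)!}$, while its printed statement has the factor $2$.
Theorem~\ref{thm:det} implies the proved form for all $d$, and the printed
form for $d\le4$. For $d\ge5$ the printed form cannot hold with a constant
depending only on $d$; see Remark~\ref{rem:constant}.

\subsection{Exact recovery}

\begin{algo}[\cite{AK}]\label{alg}
Compute an eigenvector $u$ of $M$ for its largest eigenvalue. Return the $k$
indices at which $|u_i|$ is largest, resolving ties in any way.
\end{algo}

\begin{theorem}[Spectral recovery]\label{thm:rec}
For every $d\ge3$ and $p\in(0,1)$ there is $C>0$ such that
Algorithm~\ref{alg} achieves exact recovery in $\HPC(n,d,k,p)$ provided that
\begin{equation}\label{eq:k}
k\ \ge\ C\left(\frac p{1-p}\right)^{\frac1{2(d-1)}}\sqrt n .
\end{equation}
\end{theorem}

This contains \cite[Theorem~3.2]{AK}.

\subsection{Sparse regime}

\begin{theorem}[Sparse detection and recovery]\label{thm:sparse}
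Fix $\alpha>0$ and $\bar p<1$. Suppose that $p=p_n$ satisfies, for all large
$n$,
\begin{equation}\label{eq:p}
\alpha\,n^{-(d-1)}\log n\ \le\ p\ \le\ \bar p .
\end{equation}
Then Theorems~\ref{thm:det} and~\ref{thm:rec} hold for this sequence, with
constants depending only on $d$, $\alpha$ and $\bar p$.
\end{theorem}

This covers the ranges of $p$ in \cite[Corollaries~3.3 and~3.4]{AK}.

\section{Discussion}\label{sec:discussion}

\subsection{Proof strategy}

Generate a null hypergraph first, and then complete an independent random set
$S$ to a clique. This gives $M=W+P$, where the noise $W$ is independent of
$S$. The matrix $P$ is nearly constant on $S\times S$ and vanishes elsewhere.
The equation $Mu=\lambda u$ becomes
\[
u=y+\sum_{m\ge1}\lambda^{-m}W^my,\qquad y=Pu/\lambda .
\]
Whatever $u$ may be, $y$ is supported on $S$ and nearly constant there. It
remains to show that the series is small in every coordinate.

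The usual obstacle is that $y$ depends on $W$. We avoid it by taking absolute
values, so that only the support and the largest entry of $y$ matter. A row of
$W^m$ has Euclidean norm at most $\|W\|^m$, hence $\ell_1$ norm at most
$\sqrt n\,\|W\|^m$. On average, the set $S$ collects a fraction $k/n$ of this
mass. For $k$ of order $\sqrt n$ that is $O(\|W\|^m)$, so the series is
dominated by a geometric one. Lemma~\ref{lem:subset} shows that asking for
this in all $n$ rows at once costs only a constant.

\subsection{Comparison with the leave--one--out proof and outlook}

The proof in \cite{AK} conditions on $S$ and studies $n$ auxiliary
eigenvectors. It uses two Davis--Kahan inequalities, scalar and matrix
Bernstein inequalities, and an alignment of signs. We condition on the
background hypergraph instead, and none of these steps is needed. We use no
eigengap, and the only fact needed about the distribution of $W$ is a bound on
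its norm. Nothing is lost by averaging over $S$: by relabeling the vertices,
the probability that the leading eigenvectors separate $S$ from its complement
is the same for every fixed $S$.

The proof also confirms the expectation in \cite[Section~4.2]{AK} that
``$\gg$'' can be relaxed to a constant factor. We have not optimized that
factor or the rate at which the failure probability tends to zero. The
assumption $d\ge3$ is used in Lemma~\ref{lem:block} and in \eqref{eq:scale},
so the graph case would require a further argument.

\section{Proofs}\label{sec:proofs}

We work under \eqref{eq:p} throughout. A fixed $p$ is the case $\alpha=1$,
$\bar p=p$, so Theorem~\ref{thm:sparse} is proved together with the other two.

\subsection{Signal and noise}

Let $(G_e)$ be independent Bernoulli$(p)$ variables, independent of $S$. Put
$H_e=1$ if $e\subset S$, and $H_e=G_e$ otherwise. This realizes
$\HPC(n,d,k,p)$. We have $M=W+P$, where $W$ and $P$ have zero diagonal and,
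for $i\ne j$,
\[
W_{ij}=\sum_{e\supset\{i,j\}}(G_e-p),\qquad
P_{ij}=\sum_{e:\ \{i,j\}\subset e\subset S}(1-G_e).
\]
Thus $W$ is the centered matrix of the null model, and it is independent of
$S$. There is a constant $K\ge1$ such that, with $w=K\sigma$, the event
\[
E_1=\{\|W\|\le w\}
\]
has probability $1-o(1)$. For fixed $p$, the net argument of
Lemma~\ref{lem:net} gives $K=4d/\sqrt p$, which is all that
Theorem~\ref{thm:rec} needs. For Theorems~\ref{thm:det} and~\ref{thm:sparse}
we take $K=K(d,\alpha)$ from Theorem~\ref{thm:LKC}.

Next put
\begin{equation}\label{eq:theta}
a=(1-p)\binom{k-2}{d-2},\qquad
\theta=ak=(1+o(1))\,\frac{(1-p)k^{d-1}}{(d-2)!}\quad\text{as }k\to\infty,
\end{equation}
and define
\[
E_2=\bigl\{\|P-a\one_S\one_S^\top\|_{\infty\to\infty}\le\theta/20\bigr\}.
\]

\begin{lemma}[The planted block]\label{lem:block}
If $k\ge\max\{40,d+1\}$, then
\[
\P(E_2^c)\le k^2\exp\bigl(-(1-\bar p)^2(k-2)/800\bigr).
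\]
\end{lemma}

\begin{proof}
Given $S$ and distinct $i,j\in S$, the entry $P_{ij}$ is binomial with
$b=\binom{k-2}{d-2}\ge k-2$ trials and mean $a$. By Hoeffding's inequality
\eqref{eq:hoeffding}, we have $|P_{ij}-a|\le a/40$ except with probability
$2\exp(-(1-p)^2b/800)$. If this holds for all $\binom k2$ pairs, then every
absolute row sum of $P-a\one_S\one_S^\top$ is at most $a+ka/40\le\theta/20$.
\end{proof}

Let $\lambda$ be the largest eigenvalue of $M$. On $E_1\cap E_2$,
\begin{equation}\label{eq:lambda}
\lambda\ \ge\ \frac{\one_S^\top M\one_S}{k}\ \ge\ \frac{19}{20}\,\theta-w .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:det}}

Take $C_d=4K$, so that the test rejects when $\|M\|>4w$. Under the null
hypothesis $M=W$, and the type~I error is at most $\P(E_1^c)=o(1)$.

By \eqref{eq:k0} and \eqref{eq:p}, $k_0\to\infty$. Hence
$\P(E_1\cap E_2)\to1$ uniformly in $k\ge k_0$. Moreover, \eqref{eq:k0},
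\eqref{eq:theta} and $N\le n^{d-2}/(d-2)!$ give, again uniformly,
\[
\theta\ \ge\ (\sqrt2-o(1))\,C_d\sqrt{\frac{p\,n^{d-1}}{(d-2)!}}
\ \ge\ (4\sqrt2-o(1))\,w .
\]
Since $\frac{19}{20}\cdot4\sqrt2-1>4$, inequality \eqref{eq:lambda} yields
$\|M\|>4w$ on $E_1\cap E_2$ for large $n$. So the type~II error also tends to
zero. \qed

\subsection{Proof of Theorem~\ref{thm:rec}}

\subsubsection{Restriction to a random set}

Put $L=2k/\sqrt n+4$.

\begin{lemma}[Mass on a random set]\label{lem:subset}
Let $n\ge8$, and let $x\in\R^n$ be a fixed vector with nonnegative entries and
$\|x\|_2\le1$. Then $\P\bigl(\sum_{j\in S}x_j>L\bigr)\le n^{-2}$.
\end{lemma}

\begin{proof}
Let $t=\frac12\log n\ge1$ and $z_j=\exp(tx_j)-1\ge0$. As $x_j\le1$, the
exponential series gives $z_j\le tx_j+x_j^2\exp(t)$, so
$\sum_jz_j\le t\sqrt n+\sqrt n\le2t\sqrt n$. Every set $T$ satisfies
$\P(T\subset S)\le(k/n)^{|T|}$. Expanding $\prod_{j\in S}(1+z_j)$, we obtain
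\[
\E\exp\Bigl(t\sum_{j\in S}x_j\Bigr)
=\sum_{T\subset[n]}\P(T\subset S)\prod_{j\in T}z_j
\le\prod_{j=1}^n\Bigl(1+\frac kn z_j\Bigr)
\le\exp\Bigl(\frac{2tk}{\sqrt n}\Bigr).
\]
Markov's inequality now bounds the probability by $\exp(-4t)=n^{-2}$.
\end{proof}

On $E_1$, define the nonnegative matrix $Q$ by
\[
Q_{ij}=\sum_{m\ge1}\frac{|(W^m)_{ij}|}{(2w)^m},
\]
and set $Q=0$ off $E_1$. Since $\|(W^m)_{i:}\|_2\le\|W\|^m$, the triangle
inequality gives $\|Q_{i:}\|_2\le\sum_{m\ge1}2^{-m}=1$. The matrix $Q$ is a
function of $W$, so it is independent of $S$. Condition on $W$ and apply
Lemma~\ref{lem:subset} to each of the $n$ rows of $Q$. This shows that
\[
E_3=\Bigl\{\max_{i\in[n]}\sum_{j\in S}Q_{ij}\le L\Bigr\}
\]
has probability at least $1-1/n$.

\subsubsection{Entrywise bound}

\begin{proposition}\label{prop:sep}
Suppose that $\theta\ge60wL$. On $E_1\cap E_2\cap E_3$, every eigenvector $u$
of $M$ with eigenvalue $\lambda$ satisfies $|u_i|>|u_j|$ for all $i\in S$ and
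$j\notin S$.
\end{proposition}

\begin{proof}
By \eqref{eq:lambda}, $\lambda\ge\theta/2\ge2w$. Scale $u$ so that
$\|u\|_\infty=1$, and put
\[
y=\frac{Pu}{\lambda},\qquad c=\frac{a\,\one_S^\top u}{\lambda}.
\]
The vector $y$ is supported on $S$, and $E_2$ gives
\begin{equation}\label{eq:y}
\|y-c\one_S\|_\infty
=\frac{\|(P-a\one_S\one_S^\top)u\|_\infty}{\lambda}
\le\frac{\theta}{20\lambda}\le\frac1{10}.
\end{equation}
Since $|c|\le\theta/\lambda\le2$, it follows that $\|y\|_\infty\le3$.

The eigenvalue equation reads $(I-W/\lambda)u=y$. As $\|W\|<\lambda$, we have
$u=\sum_{m\ge0}\lambda^{-m}W^my$. For $m\ge1$ we also have
$\lambda^{-m}\le(2w/\lambda)(2w)^{-m}$. Hence, for every $i\in[n]$,
\begin{equation}\label{eq:u}
|u_i-y_i|
\le3\sum_{j\in S}\sum_{m\ge1}\frac{|(W^m)_{ij}|}{\lambda^m}
\le\frac{6w}{\lambda}\sum_{j\in S}Q_{ij}
\le\frac{12wL}{\theta}\le\frac15 .
\end{equation}

Together, \eqref{eq:y} and \eqref{eq:u} give $\|u-c\one_S\|_\infty\le0.3$.
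Because $\|u\|_\infty=1$, this forces $|c|\ge0.7$. Therefore $|u_i|\ge0.4$ for
$i\in S$, while $|u_j|\le0.3$ for $j\notin S$.
\end{proof}

\subsubsection{Conclusion of the proof}

Put
\[
k_*=p^{\frac1{2(d-1)}}\sqrt n,\qquad
\gamma=\frac{1-\bar p}{2(d-2)!},\qquad C=\frac{360K}{\gamma}.
\]
By \eqref{eq:k} we have $k\ge Ck_*$, and $k_*\to\infty$ by \eqref{eq:p}. Thus
$\P(E_1\cap E_2\cap E_3)\to1$, and $\theta\ge\gamma k^{d-1}$ for large $n$ by
\eqref{eq:theta}. Also $w\le Kk_*^{d-1}$, and $L\le6k/k_*$ because
$k_*\le\min\{k,\sqrt n\}$. Since $d\ge3$,
\begin{equation}\label{eq:scale}
\frac{wL}{\theta}\le\frac{6K}{\gamma}\Bigl(\frac{k_*}{k}\Bigr)^{d-2}
\le\frac{6K}{\gamma C}=\frac1{60}.
\end{equation}
By Proposition~\ref{prop:sep}, Algorithm~\ref{alg} returns $S$ with
probability tending to one. This proves Theorem~\ref{thm:rec} and completes
the proof of Theorem~\ref{thm:sparse}. \qed

\addcontentsline{toc}{section}{References}
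\begin{thebibliography}{99}

\bibitem{AFWZ}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Ann. Statist.}, 48(3):1452--1474, 2020.

\bibitem{AK}
K.~Alaluusua and B.~R.~Vinay Kumar.
Planted clique detection and recovery from the hypergraph adjacency matrix.
arXiv:2604.08691, 2026.

\bibitem{AKS}
N.~Alon, M.~Krivelevich, and B.~Sudakov.
Finding a large hidden clique in a random graph.
\emph{Random Structures Algorithms}, 13:457--466, 1998.

\bibitem{BV}
A.~Bhardwaj and V.~Vu.
Matrix perturbation: Davis--Kahan in the infinity norm.
arXiv:2304.00328, 2023.

\bibitem{DF}
R.~David and U.~Feige.
On the effect of randomness on planted 3-coloring models.
arXiv:1603.05183, 2016.

\bibitem{EBW}
J.~Eldridge, M.~Belkin, and Y.~Wang.
Unperturbed: spectral analysis beyond Davis--Kahan.
arXiv:1706.06516, 2017.

\bibitem{EKYY}
L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau, and J.~Yin.
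Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law.
\emph{Ann. Probab.}, 41(3B):2279--2375, 2013.

\bibitem{GJ}
J.~Gaudio and N.~Joshi.
Community detection in the hypergraph SBM: Exact recovery given the similarity
matrix. arXiv:2208.12227, 2022.

\bibitem{H}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{LKC}
J.~Lee, D.~Kim, and H.~W.~Chung.
Robust hypergraph clustering via convex relaxation of truncated MLE.
\emph{IEEE J. Sel. Areas Inf. Theory}, 1(3), 2020. arXiv:2003.10038.

\bibitem{LZ}
Y.~Luo and A.~R.~Zhang.
Tensor clustering with planted structures: Statistical optimality and
computational limits.
\emph{Ann. Statist.}, 50(1):584--613, 2022.

\bibitem{RV}
M.~Rudelson and R.~Vershynin.
Sampling from large matrices: An approach through geometric functional
analysis. \emph{J. ACM}, 54(4), 2007.

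\end{thebibliography}

\appendix

\section{Concentration}\label{app}

\subsection{Hoeffding's inequality}

If $X_1,\dots,X_r$ are independent and $X_i$ takes values in an interval of
length $\ell_i$, then for $s>0$ we have \cite[Theorem~2]{H}
\begin{equation}\label{eq:hoeffding}
\P\Bigl(\Bigl|\sum_i(X_i-\E X_i)\Bigr|>s\Bigr)
\le2\exp\Bigl(-\frac{2s^2}{\sum_i\ell_i^2}\Bigr).
\end{equation}

\subsection{The adjacency matrix under the null model}

For fixed $p$, the usual net argument is enough.

\begin{lemma}\label{lem:net}
With probability at least $1-2\exp(-5n)$, we have $\|W\|\le4d\sqrt{nN}$.
\end{lemma}

\begin{proof}
For a unit vector $x$, write $x^\top Wx=\sum_e c_e(G_e-p)$ with
$c_e=\sum_{i,j\in e,\,i\ne j}x_ix_j$. Each pair of vertices lies in $N$ of the
sets $e$, so the Cauchy--Schwarz inequality gives
$\sum_ec_e^2\le d^2N\sum_{i\ne j}x_i^2x_j^2\le d^2N$. By \eqref{eq:hoeffding},
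\[
\P\bigl(|x^\top Wx|>2d\sqrt{nN}\bigr)\le2\exp(-8n).
\]
Comparing volumes shows that the unit sphere has a $\frac14$-net $\mathcal N$
with at most $9^n$ points. Moving a unit vector to its nearest net point
changes the quadratic form by at most $\|W\|/2$, so
$\|W\|\le2\max_{x\in\mathcal N}|x^\top Wx|$. A union bound over $\mathcal N$
finishes the proof.
\end{proof}

For a constant that is uniform in $p$, we quote the following special case of
a result of Lee, Kim and Chung.

\begin{theorem}[{\cite[Theorem~4]{LKC}}]\label{thm:LKC}
For every $d$ and $\beta>0$ there is $K=K(d,\beta)$ such that, if
$nNp\ge\beta\log n$, then $\|W\|\le K\sqrt{nNp}$ with probability at least
$1-4n^{-11}$.
\end{theorem}

Under \eqref{eq:p}, the hypothesis holds for large $n$ with
$\beta=\alpha/(2(d-2)!)$.

\begin{remark}[The detection constant]\label{rem:constant}
This remark is not used in the proofs. Let $d\ge5$, take any $C_d>0$, and let
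$k$ be the least integer exceeding the right side of \eqref{eq:k0} with
$\sqrt{2(d-2)!}$ replaced by $2$. By \eqref{eq:theta},
$\theta=(2+o(1))C_d\sigma/\sqrt{(d-2)!}$. As $P$ is symmetric, on $E_2$ and
for large $n$,
\[
\|P\|\le\|P\|_{\infty\to\infty}\le1.05\,\theta\le0.9\,C_d\sigma .
\]
Theorem~\ref{thm:LKC}, applied to the complementary hypergraph $(1-G_e)$,
gives $\|W\|\le K(d,1)\sqrt{(1-p)/p}\;\sigma$ with probability $1-o(1)$. For a
fixed $p$ close enough to $1$, this is less than $0.1\,C_d\sigma$. The test
then misses the clique with probability tending to one.
\end{remark}

\end{document}
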